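# When Bayesian Optimization Must Learn Its Gaussian Process Hyperparameters: A Threshold at Smoothness Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) usually fits its Gaussian process (GP) hyperparameters to the data it collects while optimizing. Ha et al. (2023) argue that such data can be too biased for consistent estimation, and they add random queries to obtain consistency together with a regret bound. We determine when optimization data can fail to identify the hyperparameters, and what consistency costs, for arbitrary algorithms in every dimension.

For Matérn smoothness $\nu<2$, almost every run whose simple regret tends to zero at an interior maximizer identifies the microergodic hyperparameters. For $\nu>2$ and for the squared exponential kernel, we give an optimizer whose regret at step $t$ is $O(t^{-1/2}\log\log t)$ with high probability, although its infinite data sequence has equivalent laws under all these kernels. In this regime, consistency is compatible with instantaneous regret $O(t^{-a})$ and cumulative regret $O(T^b)$ only if $a\le1/\nu$ and $a(\nu-1)\le b$. For Matérn kernels and $b\ge1/2$, both constraints are attained up to logarithmic factors.

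## 1 Introduction

BO maximizes an expensive function by modelling it as a GP sample and using the model to choose evaluations. Its classical guarantees take the kernel as given (Srinivas et al., 2010). In practice the variance and lengthscales are fitted to the optimizer's own observations, which are dependent and concentrate near the maximizer.

Ha et al. (2023) identify this concentration as an obstacle to estimation. Their method, UHE-BO, mixes random queries into the search and modifies the training loss. Their analysis aims first at consistent hyperparameter estimates and derives a simple regret bound from them.

This raises two questions about the limits of the approach. Can an optimizer converge while its data support no consistent estimator at all? If it can, how much convergence speed must be given up to restore consistency?

We show that the answers change at Matérn smoothness $\nu=2$. This separates Matérn-1/2 and 3/2 from the squared exponential (SE) kernel and from Matérn-5/2, the kernel in the experiments of Ha et al. Our contributions are:

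- **A lower bound for $\nu<2$.** Every algorithm that finds an interior maximizer identifies the microergodic hyperparameters. Recommending a point of regret $\varepsilon$ forces the Kullback–Leibler (KL) divergence between models with different microergodic parameters to grow faster than $\log(1/\varepsilon)$.
- **An example for $\nu>2$.** One optimizer has cumulative regret $O(\sqrt T\log\log T)$ and keeps this divergence bounded forever. Its data cannot even consistently distinguish Matérn-5/2 from SE.
- **The price of consistency for $\nu>2$.** We find the regret exponents that any method with consistent estimates can achieve.

## 2 Related Work

Bull (2011), Berkenkamp et al. (2019) and Ziomek et al. (2024) give guarantees for BO with unknown hyperparameters and a fixed objective in a reproducing kernel Hilbert space (RKHS). Hvarfner et al. (2023) design an acquisition function that also learns hyperparameters.

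The closest work is Wang (2026). It proves that GP-UCB with maximum likelihood estimates has no regret, without requiring the estimates to converge. It also shows that information about the covariance need not grow in proportion to information about the objective. That algorithm drives the posterior variance to zero on the whole domain. We ask what *every* successful optimizer must learn, and whether the total can be finite. To our knowledge, neither side of the threshold was known.

With a known smooth kernel, Scarlett (2018) proves regret bounds $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$ in one dimension, and Iwazaki (2025) obtains near-$\sqrt T$ bounds for GP-UCB. Following de Freitas et al. (2012), these works exploit quadratic growth at the maximizer. Our optimizer uses the same idea, and what is new is the information it leaves unobserved. The combination (number of queries) × (radius)$^{2\nu}$ behind our summability condition also appears in Wang's local information gain bound.

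In spatial statistics, Zhang (2004) determines which Matérn parameters are identifiable on a bounded domain in dimension at most three. Tang et al. (2021), Li et al. (2022) and Qaqish et al. (2026) study estimation from noisy, non-adaptive designs that fill a region. Our estimator uses higher-order quadratic variations, as in Istas and Lang (1997) and Li et al. (2022). Our count of undersampled scales resembles mean porosity arguments (Koskela and Rohde, 1997). Incomplete learning is a classical phenomenon in bandits and adaptive control (Rothschild, 1974; Borkar and Varaiya, 1979).

## 3 Problem Statement

Let $f$ be a continuous, centered, stationary GP on $\mathbb R^d$ with kernel $k$. Its maximizer $x^*$ over $\mathcal X=[0,1]^d$ is almost surely unique (Lemma A.1).

An *algorithm* chooses $x_t\in\mathcal X$ as a measurable function of an independent seed and the past data. It observes $y_t=f(x_t)+\epsilon_t$, where the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ and $\sigma>0$ is fixed. Write
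$$r_t=f(x^*)-f(x_t),\qquad R_T=\sum_{t\le T}r_t,\qquad S_T=\min_{t\le T}r_t .$$
The last quantity is the simple regret used by Ha et al.

Let $\mathcal F_t$ be generated by the seed and the first $t$ observations. We write $\mathbb P_k$ for the joint law, and $P_k^t$ and $P_k$ for its restrictions to $\mathcal F_t$ and $\mathcal F_\infty$. The same algorithm is run under every kernel. With $K_t$ the Gram matrix of the queries, the likelihood is $L_t(k)=\mathcal N(\mathbf y_t;0,K_t+\sigma^2I)$, and $dP_k^t/dP_{k'}^t=L_t(k)/L_t(k')$.

For $\theta=(s,\ell_1,\dots,\ell_d)$ and $\rho^2=\sum_i x_i^2/\ell_i^2$, the Matérn and SE kernels are
$$k_\theta(x)=s^2\frac{2^{1-\nu}}{\Gamma(\nu)}\rho^\nu\mathcal K_\nu(\rho),\qquad k_\theta(x)=s^2e^{-\rho^2/2},$$
where $\mathcal K_\nu$ is the modified Bessel function. Within one family we index laws by $\theta$. The Matérn *microergodic parameter* is
$$\eta(\theta)=(s^2\ell_1^{-2\nu},\dots,s^2\ell_d^{-2\nu}).$$
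For $d\le3$, equal values of $\eta$ give equivalent laws of $f$ on $\mathcal X$ (Zhang, 2004, after rescaling the axes). In these dimensions, even the whole sample path identifies nothing beyond $\eta$. For SE we put $\nu=\infty$ and $\eta(\theta)=\theta$.

## 4 Issues in Identifying GP Hyperparameters from Optimization Data

This section explains the threshold informally.

### 4.1 Forced Measurement for Rough Objectives

At spatial scale $h$, the prior has fluctuations of height $h^\nu$. When $\nu<2$, the drop of $f$ at distance $h$ from $x^*$ is also of order $h^\nu$. A patch at that distance with only $O(h^{-2\nu})$ queries therefore has a fair chance of hiding a better point. A successful run cannot take this chance at scale after scale. The queries that remove it also measure the size of the fluctuations, which is determined by $\eta$.

### 4.2 Finite Information for Smooth Objectives

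When $\nu>2$, the drop is of order $h^2$, far larger than $h^\nu$. About $h^{-4}$ queries suffice to halve the distance to $x^*$. They see the fluctuations with signal-to-noise ratio $h^{2\nu-4}$, which is summable over dyadic $h$.

## 5 Estimation and Optimization Procedures

For finite $\nu$, set $\alpha=\min(\nu,1)/2$ and $q=\lceil\nu\rceil+1$. For a vector $\mathbf a=(a_0,\dots,a_{m-1})$, let $\|\mathbf a\|_\Delta$ be the root mean square of its $m-q$ differences of order $q$. Put
$$c_\nu=\frac{\Gamma(\nu+1/2)}{\sqrt\pi\,\Gamma(\nu)},\qquad A_\nu=c_\nu\int_{\mathbb R}\frac{|1-e^{\mathrm i\lambda}|^{2q}}{|\lambda|^{2\nu+1}}\,d\lambda,\qquad v_i=\sqrt{A_\nu\eta_i}.$$

### 5.1 An Estimator That Requests No Queries

Let $\nu<2$. For an integer *level* $J$, let $m$ be the largest power of two not exceeding $\log\log J$. We use only levels with $m\ge4dq$. The *scales* of level $J$ are $j=J+1,\dots,2J$. Define
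$$\kappa=m^{-\lceil4/\alpha\rceil},\qquad N_j=\lceil m^82^{2j\nu}\rceil,\qquad u_{ip}=(3,\dots,3)+\tfrac pm e_i\quad(1\le i\le d,\ 0\le p<m).$$
For $x\in[0,1)^d$, write $[x]_j=2^{-j}\lfloor2^jx\rfloor$. The *cells* of $x$ at scale $j$ are
$$[x]_j+2^{-j}\big(u+[0,\kappa)^d\big),\qquad u\in\{u_{ip}\}.$$
Every point $x'$ of such a cell satisfies $x'_1-x_1\in2^{-j}(2,4)$. Hence the cells of $x$ at all $J$ scales are pairwise disjoint. They depend on $x$ only through $[x]_{2J}$.

A scale is *full* if each of its cells has received at least $N_j$ queries. At a full scale we proceed as follows.

1. In the cell of $u$, take the first $N_j$ queries. Let $[x]_j+2^{-j}\bar u$ be their mean location and $2^{-j\nu}Y_u$ their mean response.
2. Let $\hat w$ be the gradient of the affine function interpolating $(\bar u,Y_u)$ for $u\in\{u_{1,0},u_{1,m/2},\dots,u_{d,m/2}\}$. For every $u$, put $\tilde Y_u=Y_u-\hat w\cdot(\bar u-u)$.
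3. Put $\hat V_{ij}=m^\nu\|(\tilde Y_{u_{ip}})_{p<m}\|_\Delta$.

A pair $(J,x)$ is a *certificate* if at least $J/2$ of its scales are full. Its *value* in direction $i$ is a median of $\hat V_{ij}$ over its full scales. At time $t$, take the largest level $J_t$ that has a certificate, choose one by a fixed rule, and set $\hat\eta_{t,i}=(\text{value in direction }i)^2/A_\nu$. If there is no certificate, set $J_t=0$ and $\hat\eta_t=0$.

### 5.2 An Optimizer That Collects Finite Information

The following procedure uses neither the kernel nor $\sigma$.

> **Algorithm 1** (input: an integer $n_0\ge3$)
>
> 1. Query each point of $\mathcal X\cap8^{-n_0}\mathbb Z^d$ exactly $64^{n_0}$ times. Take the point with the largest mean response.
> 2. Round each of its coordinates lying within $3\cdot2^{-n_0}$ of $0$ or $1$ to that endpoint, and freeze it. The other coordinates are *free*. Call the result $z_{n_0}$.
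> 3. In epoch $n=n_0,n_0+1,\dots$:
>    - Let $Q_n$ be the box in which the free coordinates differ from those of $z_n$ by at most $2^{-n}$, with the frozen coordinates held fixed.
>    - Query each point of $Q_n$ whose free offsets lie in $\{-2^{-n},0,2^{-n}\}$ exactly $\lceil16^n\log^2n\rceil$ times.
>    - Let $z_{n+1}$ maximize over $Q_n$ the tensor-product quadratic interpolant of the mean responses.

All boxes lie within $2\cdot2^{-n_0}$ of $z_{n_0}$ in each coordinate, so they lie in $\mathcal X$.

**Probes of exponent $a$.** This optional addition is for Matérn kernels and $0<a\le1/\nu$. Let $h_n=4^{-an}$. After each epoch with $2q\le n^2\le1/h_n$, let $z$ be a point of $2^{-n}\mathbb Z^d\cap[0,1-n^2h_n]^d$ nearest to $z_{n+1}$. For each $i$, query each of the points $z+ph_ne_i$, $0\le p<n^2$, exactly $\lceil n^2h_n^{-2\nu}\rceil$ times. From the vector $\bar{\mathbf y}$ of mean responses, estimate $\eta_i$ by $h_n^{-2\nu}\|\bar{\mathbf y}\|_\Delta^2/A_\nu$. Probes do not affect the centers $z_n$.

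## 6 Theoretical Analysis

We state the results here and prove them in App. B. We assume only the model of Sec. 3. Constants may depend on $d$, $\sigma$ and the kernels involved. Constants in pathwise regret bounds may also depend on the run and on $n_0$.

We begin with rough kernels. The first proposition says that certificates are accurate wherever the algorithm places them.

**Proposition 6.1.** *Let $\nu<2$ and $\delta>0$. There is $c>0$ such that the following holds for all large $J$ and every algorithm. With probability at least $1-e^{-cmJ}$, all values of all certificates of level $J$, at all times, are within $\delta$ of the corresponding $v_i$.*

The second says that a successful algorithm has to produce certificates.

**Proposition 6.2.** *Let $\nu<2$, fix $T\le\infty$, and let $Z\subset\mathcal X$ be a nonempty closed $\mathcal F_T$-measurable set. Call a cell of scale $j$* light *if it receives fewer than $N_j$ queries up to time $T$ and its interior misses $Z$. Consider the event that:*

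- *$x^*$ is interior to $\mathcal X$ and $\operatorname{dist}(x^*,Z)\le2^{-2J}$;*
- *$x^*$ has a light cell at more than $J/2$ scales of level $J$.*

*Its probability tends to $0$ as $J\to\infty$, uniformly in the algorithm, $T$ and $Z$.*

**Theorem 6.3 (optimization forces identification).** *Let $\nu<2$. For any algorithm, let $\mathcal S$ be the event that $x^*$ is interior and $S_T\to0$.*

1. *For every $\theta$, the estimator of Sec. 5.1 satisfies $\hat\eta_t\to\eta(\theta)$, $\mathbb P_\theta$-almost surely on $\mathcal S$.*
2. *If $\eta(\theta')\ne\eta(\theta)$, then $L_t(\theta')/L_t(\theta)\to0$, $\mathbb P_\theta$-almost surely on $\mathcal S$. For any prior and prior-almost every $\theta$, the posterior of $\eta$ converges weakly to the point mass at $\eta(\theta)$, almost surely on $\mathcal S$.*
3. *Let $\eta(\theta')\ne\eta(\theta)$. For each $\varepsilon>0$, take any algorithm, horizon $T$ and $\mathcal F_T$-measurable recommendation $\hat x\in\mathcal X$. If*
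$$\liminf_{\varepsilon\to0}\ \mathbb P_\theta\big(x^*\text{ is interior},\ f(x^*)-f(\hat x)\le\varepsilon\big)>0,$$
*then $\mathrm{KL}(P_\theta^T\|P_{\theta'}^T)/\log(1/\varepsilon)\to\infty$.*

For smooth kernels, the main tool is an equivalence criterion that holds under arbitrary adaptive sampling. For $\beta>0$, let $E_\beta$ be the event that $x_t$ converges to a limit $z$ with $\sum_t|x_t-z|^{2\beta}<\infty$.

**Proposition 6.4.** *Let $k,k'$ be Matérn or SE kernels, each of smoothness greater than $\beta$. For every algorithm, $P_k$ and $P_{k'}$ are mutually absolutely continuous on $E_\beta$. If the sum is at most a fixed constant on every run, then $\mathrm{KL}(P_k\|P_{k'})<\infty$.*

**Theorem 6.5 (optimization without identification).** *Let $\mathcal C$ consist of all Matérn kernels with $\nu>2$ and all SE kernels. Algorithm 1 has the following properties.*

1. *For every $k\in\mathcal C$, with probability tending to $1$ as $n_0\to\infty$,*
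$$r_t=O(t^{-1/2}\log\log t)\qquad\text{and}\qquad R_T=O(\sqrt T\log\log T).$$
2. *For every $n_0$ and all $k,k'\in\mathcal C$, we have $\mathrm{KL}(P_k\|P_{k'})<\infty$. Hence all these laws are equivalent, and no nonconstant function of the kernel has a consistent estimator.*

The last theorem shows that every sufficiently fast optimizer shares this defect.

**Theorem 6.6 (the price of consistency).** *Fix the Matérn family with some $\nu>2$, or the SE family.*

1. *Take any algorithm and any estimators $\hat\eta_t$. There is a countable set such that, whenever $\eta(\theta)$ lies outside it, $\mathbb P_\theta$-almost every run with $\hat\eta_t\to\eta(\theta)$ satisfies*
$$\sum_t r_t^\beta=\infty\quad\text{for every }0<\beta<\nu .$$
*If such a run has $r_t=O(t^{-a})$ and $R_T=O(T^b)$ with $a>0$, then*
$$a\le1/\nu\qquad\text{and}\qquad a(\nu-1)\le b .$$
*In particular, no $a>0$ is possible for SE.*
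2. *In the Matérn case, let $0<a\le1/\nu$ and run Algorithm 1 with probes of exponent $a$. For every $\theta$, its estimates converge to $\eta(\theta)$ almost surely. Outside an event whose probability tends to $0$ as $n_0\to\infty$, every run with interior $x^*$ satisfies*
$$r_t=\tilde O(t^{-a}),\qquad R_T=\tilde O\big(T^{\max\{1/2,\,a(\nu-1)\}}\big),$$
*where $\tilde O$ hides logarithmic factors.*

**Discussion.** For $\nu<2$, the convergence of simple regret that Ha et al. seek already implies identifiability at an interior maximizer, with or without random queries. For $\nu>2$, their concern is justified in a strong form, since no change of training loss can repair the data of Algorithm 1.

Theorem 6.6 limits every improvement of UHE-BO that keeps its consistency. For Matérn-5/2, the best exponent of instantaneous regret is then $2/5$. It drops to $1/3$ if the cumulative regret must also be $\tilde O(\sqrt T)$. Without consistency, exponent $1/2$ is available. Some exceptional set is needed in the theorem, because a constant estimator is correct at one value.

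The failure probability in Theorem 6.5 cannot be removed. For any Matérn smoothness, if $S_T\to0$ with probability exactly one under $\theta$, then $P_\theta\perp P_{\theta'}$ whenever $\eta(\theta')\neq\eta(\theta)$ (App. B.7).

## 7 Conclusion and Limitation

Below Matérn smoothness two, finding the maximizer reveals the microergodic hyperparameters. Above it, fast optimization can leave them unidentified forever, and identifying them slows the convergence of the queries by a polynomial factor that we determine exactly.

**Limitation.** We do not settle $\nu=2$. Theorem 6.3 takes $\nu$ as known and concerns interior maximizers. Its estimator establishes identifiability and is not meant for practical budgets. We do not claim consistency of maximum likelihood over a continuum of parameters.

## A Preliminaries

### A.1 Gaussian Processes

Write $k(x)=\int e^{\mathrm i\omega\cdot x}\hat k(\omega)\,d\omega$. The density $\hat k$ is continuous and positive. For Matérn kernels, $\hat k(\omega)\asymp(1+|\omega|)^{-2\nu-d}$, and its $i$th marginal is
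$$c_\nu\eta_i(\ell_i^{-2}+\omega_i^2)^{-\nu-1/2}.\tag{1}$$
The RKHS $H_k$ consists of the real functions $g(x)=\int e^{\mathrm i\omega\cdot x}\hat k(\omega)^{1/2}\gamma(\omega)\,d\omega$, with $\|g\|_k=\|\gamma\|_{L^2}$.

Fix a real function $\chi$ with $\chi(0)=1$ whose Fourier transform is smooth and compactly supported. Every polynomial multiple of a dilate of $\chi$ lies in $H_k$.

We use the following standard facts (see Bogachev, 1998).

- **Cameron–Martin.** For $0\ne g\in H_k$, the laws of $f$ and $f+g$ are equivalent. Also, $f=\xi g+f^\perp$ with $\xi\sim\mathcal N(0,\|g\|_k^{-2})$ independent of $f^\perp$.
- **Concentration.** If a measurable functional $\Phi$ of a Gaussian element is $L$-Lipschitz in the Cameron–Martin norm, then $\operatorname{Var}\Phi\le L^2$ and $\mathbb P(\Phi>\mathbb E\Phi+\lambda)\le e^{-\lambda^2/2L^2}$.
- **Kolmogorov's criterion.** Suppose a centered GP on a cube has increment variances at most $C|u-u'|^{2\alpha'}$. Then its Hölder seminorm of any order below $\alpha'$ has second moment bounded in terms of $C$, the two orders and the cube. Applied to derivatives, this gives $\mathbb E\|f\|^2_{C^\beta(\mathcal X)}<\infty$ for noninteger $\beta<\nu$.

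### A.2 The Maximizer

**Lemma A.1.** *Almost surely, there is $c_f>0$ with $f(x^*)-f(x)\ge c_f|x-x^*|^2$ for all $x\in\mathcal X$. For any algorithm, an interior maximizer is almost surely never queried exactly.*

*Proof.* Let $g(x)=x\,\chi(x/R)$, with $R$ so large that $|g(x)-g(x')|\ge|x-x'|/2$ on $\mathcal X$. The function $\Psi(w)=\max_{\mathcal X}(f+w\cdot g)$ is convex and Lipschitz. By Alexandrov's theorem (Evans and Gariepy, 1992), it has a second-order expansion at almost every $w$. At such a $w$, the Lipschitz property gives $M>0$ with
$$\Psi(w+w')\le\Psi(w)+\nabla\Psi(w)\cdot w'+M|w'|^2\quad\text{for all }w'.$$
Any maximizer $x_w$ of $f+w\cdot g$ satisfies $g(x_w)=\nabla\Psi(w)$. Taking $w'=(g(x)-g(x_w))/2M$ gives
$$f(x)+w\cdot g(x)\le\Psi(w)-|x-x_w|^2/(16M).$$
By Fubini, there is a fixed $w$ for which $f+w\cdot g$ almost surely has quadratic growth. Cameron–Martin transfers this property to $f$.

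For the second claim, consider the event that $x$ is the strict maximizer of $f$ on the ball of radius $r$ about $x$. By stationarity its probability does not depend on $x$. These events are disjoint for distinct centers at distance less than $r$, so the probability is zero. Thus the prior law of $x^*$ has no interior atoms. The posterior given $\mathcal F_{t-1}$ is absolutely continuous with respect to the prior, and $x_t$ is $\mathcal F_{t-1}$-measurable. ∎

### A.3 Concentration Across Scales

**Lemma A.2.** *Let $k$ be Matérn with any $\nu>0$. Fix an axis $i$ and points $z_1,\dots,z_J$. Put $h_j=2^{1-j}h$ and*
$$V_j=h_j^{-\nu}\big\|(f(z_j+ph_je_i))_{p<m}\big\|_\Delta .$$
*For each $\delta>0$ there is $c>0$ such that, for all small $h$ and large $m$, uniformly in $J$ and the points,*
$$\mathbb P\Big(\frac1J\sum_j|V_j-v_i|>\delta\Big)\le e^{-cmJ}.$$

*Proof.* Let $\zeta_{jp}$ be the differences of order $q$ multiplied by $h_j^{-\nu}$. By (1),
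$$\mathbb EV_j^2=c_\nu\eta_i\int|1-e^{\mathrm i\lambda}|^{2q}(h_j^2\ell_i^{-2}+\lambda^2)^{-\nu-1/2}d\lambda ,$$
which increases to $v_i^2$ as $h_j\downarrow0$.

We next bound the covariance of $\zeta$. Given coefficients $a_{jp}$, put $T_j(\lambda)=\sum_pa_{jp}e^{\mathrm ip\lambda}$. The weight $\pi(\lambda)=\min(|\lambda|,|\lambda|^{-1})^\alpha$ satisfies $\sum_j\pi(h_j\omega_i)\le C$. Apply Cauchy–Schwarz over $j$ with these weights inside the spectral integral, and then use (1). This gives
$$\operatorname{Var}\sum_{j,p}a_{jp}\zeta_{jp}\le C\sum_j\int\frac{|1-e^{\mathrm i\lambda}|^{2q}}{|\lambda|^{2\nu+1}\pi(\lambda)}\,|T_j(\lambda)|^2\,d\lambda .$$
Since $q\ge\nu+1$, the fraction is at most $C(1+|\lambda|)^{-1-\nu}$. Periodicity and Parseval's identity bound the right side by $C\sum a_{jp}^2$.

Thus $\zeta$ is the image of a standard Gaussian vector under a matrix of norm at most $C$. Each $V_j$ is a $Cm^{-1/2}$-Lipschitz function of that vector, so $\operatorname{Var}V_j\le C/m$. Hence $\mathbb E|V_j-v_i|\le\delta/2$ for small $h$ and large $m$. The average in the statement is $C(mJ)^{-1/2}$-Lipschitz, and concentration completes the proof. ∎

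Let $[\cdot]_\alpha$ denote the $\alpha$-Hölder seminorm on $[-4,4]^d$. Define
$$F_{j,x}(u)=2^{j\nu}f([x]_j+2^{-j}u),\qquad W_j(x)=\min_{w\in\mathbb R^d}\,[u\mapsto F_{j,x}(u)-w\cdot u]_\alpha .$$

**Lemma A.3.** *Let $\nu<2$. There is $c>0$ such that, for all large $M$, all $x$ and all $J$,*
$$\mathbb P\Big(\sum_{J<j\le2J}W_j(x)>MJ\Big)\le e^{-cM^2J}.$$

*Proof.* The spectral density of $F_{j,x}$ is at most $C|\omega|^{-2\nu-d}$. Take $w$ to be the gradient at $0$ of the part of $F_{j,x}$ with frequencies $|\omega|\le1$. The increment variances of $F_{j,x}(u)-w\cdot u$ are then at most
$$C|u-u'|^2\int_{|\omega|\le1}|\omega|^{4-2\nu-d}d\omega+C|u-u'|^{3\alpha}\int_{|\omega|>1}|\omega|^{3\alpha-2\nu-d}d\omega\le C|u-u'|^{3\alpha}.$$
The first integral is finite because $\nu<2$. Kolmogorov's criterion gives $\mathbb EW_j(x)\le C$.

Now regard $W_j(x)$ as a seminorm of the underlying function. Its value on $e^{\mathrm i\omega\cdot(\cdot)}$ is at most $C2^{j\nu}\min(|2^{-j}\omega|^2,|2^{-j}\omega|^\alpha)$. Split frequency space into the unit ball ($n=0$) and the shells $2^{n-1}<|\omega|\le2^n$. The mass of $\hat k$ on piece $n$ is at most $C2^{-2n\nu}$.

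For $g\in H_k$ represented by $\gamma$, let $\gamma_n$ be the restriction of $\gamma$ to piece $n$. Cauchy–Schwarz bounds the seminorm of $g$ by
$$C\sum_{n\le j}2^{-(j-n)(2-\nu)}\|\gamma_n\|_{L^2}+C\sum_{n>j}2^{-(n-j)(\nu-\alpha)}\|\gamma_n\|_{L^2}.$$
By Young's inequality, the squares of these bounds sum over $j$ to at most $C\|g\|_k^2$. So $\sum_{J<j\le2J}W_j(x)$ is $C\sqrt J$-Lipschitz and has mean at most $CJ$. Apply concentration. ∎

## B Theoretical Derivations

### B.1 Proof of Proposition 6.1

Fix $x$. Call scale $j$ *good* if the following hold.

- (a) $W_j(x)\le m$.
- (b) For every $i$, the quantity $m^\nu\|(F_{j,x}(u_{ip}))_p\|_\Delta$ is within $\delta/2$ of $v_i$.
- (c) In each of its cells that ever receives $N_j$ queries, the first $N_j$ noise values have an average of absolute value at most $m^{-3}2^{-j\nu}$.

We claim that, for large $J$, each condition fails at more than $J/15$ scales with probability at most $e^{-cmJ}$. For (a), use Lemma A.3 with $M=m/15$. For (b), use Lemma A.2 on each axis, with spacings $2^{-j}/m$ and tolerance $\delta/(30d)$.

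For (c), recall that the cells of $x$ are disjoint. We may therefore generate the noise by reading successive entries from a separate i.i.d. sequence for each cell, and from one more sequence for all other queries. This leaves the joint law unchanged. The first $N_j$ entries of these sequences violate the bound in (c) independently across scales, with probability at most $p_0=2dm\,e^{-m^2/2\sigma^2}$ per scale. The required probability is thus at most $2^Jp_0^{J/15}$.

A union bound over the $2^{2dJ}$ values of $[x]_{2J}$ gives, after decreasing $c$,
$$\mathbb P(\text{every }x\text{ has at most }J/5\text{ bad scales})\ge1-e^{-cmJ}.\tag{2}$$

Consider a scale that is good and full. Write $F_{j,x}(u)=w\cdot u+G(u)$ with $[G]_\alpha\le m$. Since $\kappa^\alpha\le m^{-4}$,
$$Y_u=w\cdot\bar u+G(u)+O(m^{-3}).$$
The interpolation nodes are within $O(\kappa)$ of the vertices of a fixed simplex, and $G$ oscillates by $O(m)$. Hence $|\hat w-w|=O(m)$, and $\tilde Y_u=F_{j,x}(u)+O(m^{-3})$. For large $J$ it follows that
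$$|\hat V_{ij}-v_i|\le\delta/2+O(m^{\nu-3})\le\delta.$$
On the event in (2), at least three fifths of the full scales of any certificate are good. Its medians therefore obey the same bound. ∎

### B.2 Proof of Proposition 6.2

**One cell.** Fix a scale $j$, a point $z\in2^{-j}\mathbb Z^d$ and $u\in\{u_{ip}\}$. Put
$$A=z+2^{-j}[0,1)^d,\qquad B=z+2^{-j}(u+[0,\kappa)^d),$$
and suppose $A,B\subset\mathcal X$. Then $B$ is a cell of every point of $A$. Let $x_B$ be its center. Fix a smooth $\psi$ supported in $[-1/4,1/4]^d$ with $0\le\psi\le\psi(0)=1$, and define
$$\phi_B(x)=m^22^{-j\nu}\,\psi\big(2^j(x-x_B)/\kappa\big).$$
By Fourier scaling, $\|\phi_B\|_k^2\le Cm^4\kappa^{-2\nu}$.

Write $f=\xi\phi_B+f^\perp$ as in App. A.1. By Bayes' formula, the law of $\xi$ given $f^\perp$ and $\mathcal F_t$ is Gaussian with precision
$$\|\phi_B\|_k^2+\sigma^{-2}\sum_{t'\le t}\phi_B(x_{t'})^2.$$
This law changes only when $B$ is queried. On the event that $B$ is light, the law of $\xi$ given $f^\perp$ and $\mathcal F_T$ is therefore Gaussian with precision at most $\Lambda:=m^{13}\kappa^{-4}$, for large $J$. For $T=\infty$, this follows by martingale convergence.

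Let $M_0$ be the maximum of $f^\perp$ on $\mathcal X\cap\{\phi_B=0\}$, and let $\mathcal A$ be the event that a point of $A$ attains it. Put
$$\tau=\sup\{\lambda:\max_{\mathcal X}(f^\perp+\lambda\phi_B)=M_0\}\in[-\infty,\infty).$$
Both $\mathcal A$ and $\tau$ depend only on $f^\perp$. Since $\phi_B\ge0$ and $x^*$ is unique, the following hold almost surely.

- $x^*\in A$ exactly when $\mathcal A$ occurs and $\xi\le\tau$.
- If $\xi>\tau$, then $\phi_B(x^*)>0$.
- If $f(x^*)-f(x_B)<m^22^{-j\nu}$, then $\xi+1>\tau$.

For a standard Gaussian $\zeta$, large $\Lambda$ and every $\lambda$,
$$\mathbb P(\lambda-\sqrt\Lambda<\zeta\le\lambda)\le e^{-\Lambda/2}\,\mathbb P(\zeta\le\lambda)+e^{4\Lambda}\,\mathbb P(\zeta>\lambda).$$
Indeed, if $\lambda\ge2\sqrt\Lambda$, the left side is at most $\frac12e^{-\Lambda/2}$ and $\mathbb P(\zeta\le\lambda)\ge\frac12$. Otherwise the last term is at least $1$.

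Let $I_B$ be the event that $B$ is light and $\operatorname{dist}(A,Z)\le2^{-j}$. It belongs to $\mathcal F_T$. Conditioning on $f^\perp$ and $\mathcal F_T$ and applying the last inequality gives
$$\mathbb P\big(I_B,\ x^*\in A,\ f(x^*)-f(x_B)<m^22^{-j\nu}\big)\le e^{-\Lambda/2}\,\mathbb P(x^*\in A)+e^{4\Lambda}\,\mathbb P\big(I_B,\ \phi_B(x^*)>0\big).\tag{3}$$

**Summing over cells.** Let $\mathsf N$ count the triples $(j,z,u)$ for which the event on the left of (3) occurs. The first terms on the right sum to at most $dmJe^{-\Lambda/2}$.

If $I_B$ occurs and $\phi_B(x^*)>0$, then
$$\kappa2^{-j}/4\le\operatorname{dist}(x^*,Z)\le(4\sqrt d+1)2^{-j}.$$
This can hold at only $O(\log(1/\kappa))$ scales. At any one scale, different pairs $(z,u)$ give disjoint cells. Therefore
$$\mathbb E\,\mathsf N\le dmJe^{-\Lambda/2}+Ce^{4\Lambda}\log(1/\kappa)=o(J),$$
because $\Lambda$ is a fixed power of $m$, with $m\to\infty$ and $m\le\log\log J$.

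**The gap is small at most scales.** The probability that $x^*$ is interior but within $5\cdot2^{-J}$ of the boundary tends to zero. Outside that event, an interior $x^*$ satisfies $[x^*]_j+2^{-j}[-4,4]^d\subset\mathcal X$ at every scale.

Let $u^*\in[0,1)^d$ and $u_B\in[3,4)^d$ be the rescaled positions of $x^*$ and of the center of one of its cells. Write $F=F_{j,x^*}$. Since $u^*$ maximizes $F$ on $[-4,4]^d$,
$$F(u^*)-F(u_B)\le2F(u^*)-F(u_B)-F(2u^*-u_B)\le CW_j(x^*).$$
The last step holds because second differences vanish on linear functions. At a good scale, the right side is less than $m^2$ for large $J$.

Suppose also that $\operatorname{dist}(x^*,Z)\le2^{-2J}$. Then each good scale at which $x^*$ has a light cell contributes to $\mathsf N$. On the event in (2), taken with $\delta=1$, there are consequently at most $J/5+\mathsf N$ scales with a light cell. Markov's inequality finishes the proof. None of the bounds depends on the algorithm, $T$ or $Z$. ∎

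### B.3 Proof of Theorem 6.3

#### B.3.1 Proving Part 1

Let $\mathcal G=\{J_t\to\infty\}\in\mathcal F_\infty$. Proposition 6.1 and Borel–Cantelli, applied along a sequence $\delta\downarrow0$, show that
$$\hat\eta_t\to\eta(\theta)\quad P_\theta\text{-almost surely on }\mathcal G,\ \text{for every }\theta.\tag{4}$$
It remains to show that $\mathcal S\subset\mathcal G$ almost surely.

Let $Z$ be the set of subsequential limits of $(x_t)$. By Lemma A.1, almost surely on $\mathcal S$ every $r_t$ is positive and a subsequence of queries converges to $x^*$. Thus $x^*\in Z$.

A cell with finitely many queries has interior disjoint from $Z$. So, with $T=\infty$, every scale without a light cell becomes full in finite time. Choose a sequence of levels along which the probabilities in Proposition 6.2 are summable. Almost surely on $\mathcal S$, all but finitely many of these levels eventually have a certificate. A certificate remains one as time passes, so $J_t\to\infty$. ∎

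#### B.3.2 Proving Part 2

By (4), the event $\mathcal G_\theta=\mathcal G\cap\{\hat\eta_t\to\eta(\theta)\}$ is $P_{\theta'}$-null. Under $P_\theta$, the martingale $L_t(\theta')/L_t(\theta)$ converges to the density of the absolutely continuous part of $P_{\theta'}$. This density vanishes almost surely on $\mathcal G_\theta$, which contains $\mathcal S$ up to a null set.

The posterior statement follows from the argument of Doob (1949). Under the joint law with random $\theta$, (4) says that $\eta(\theta)$ agrees on $\mathcal G$ with an $\mathcal F_\infty$-measurable variable. On $\mathcal G$, the posterior probability of each rational box therefore converges to the indicator that $\eta(\theta)$ lies in it. Fubini completes the proof. ∎

#### B.3.3 Proving Part 3

Take $J=\lfloor\frac18\log_2(1/\varepsilon)\rfloor$ and $Z=\{\hat x\}$. By Lemma A.1, outside an event of probability $o(1)$, regret at most $\varepsilon$ implies $|\hat x-x^*|\le\varepsilon^{1/4}\le2^{-2J}$. In that case all cells of $x^*$ miss $Z$. By Proposition 6.2, the $P_\theta$-probability of a certificate of level $J$ at time $T$ stays bounded away from zero.

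Choose $i$ with $v_i(\theta)\ne v_i(\theta')$, and let $\delta=|v_i(\theta)-v_i(\theta')|/3$. Let $\mathcal H\in\mathcal F_T$ be the event that some certificate of level $J$ has its $i$th value within $\delta$ of $v_i(\theta)$. Proposition 6.1, applied under each model, gives $\liminf P_\theta(\mathcal H)>0$ and $P_{\theta'}(\mathcal H)\le e^{-cmJ}$. By data processing, for small $\varepsilon$,
$$\mathrm{KL}(P_\theta^T\|P_{\theta'}^T)\ge P_\theta(\mathcal H)\log\frac1{P_{\theta'}(\mathcal H)}-\log2\ge c'mJ.$$
Finally, $m\to\infty$ and $J\asymp\log(1/\varepsilon)$. ∎

### B.4 Proof of Proposition 6.4

Increasing $\beta$ slightly, we may assume it is not an integer. At time $t$, let $K,K'$ be the two Gram matrices, and put
$$\Sigma=K+\sigma^2I,\qquad\Sigma'=K'+\sigma^2I,\qquad D_t=\operatorname{tr}(K'\Sigma^{-1})+\operatorname{tr}(K\Sigma'^{-1}).$$

**A deterministic trace bound.** Fix any points $x_1,\dots,x_t,z\in\mathcal X$, and let $f'$ be an auxiliary GP with kernel $k'$. The kernel ridge regression identity gives
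$$\operatorname{tr}(K'\Sigma^{-1})=\mathbb E\min_{g\in H_k}\Big\{\|g\|_k^2+\sigma^{-2}\sum_{n\le t}(f'(x_n)-g(x_n))^2\Big\}.$$
Choose $g(x)=P(x-z)\chi(x-z)$, where $P$ is the polynomial of degree at most $\lfloor\beta\rfloor$ for which the derivatives of $g$ and $f'$ at $z$ agree up to that order. It exists because $\chi(0)=1$, and its coefficients are $O(\|f'\|_{C^\beta})$. Thus $\|g\|_k\le C\|f'\|_{C^\beta}$, and Taylor's theorem gives $|f'(x)-g(x)|\le C\|f'\|_{C^\beta}|x-z|^\beta$. The same argument applies with the kernels exchanged, so
$$D_t\le C\Big(1+\sum_{n\le t}|x_n-z|^{2\beta}\Big).\tag{5}$$
This holds for all points and all $z$. It therefore holds pathwise for adaptive queries and their random limit.

**From traces to divergence.** Fix $D>0$ and let $T_D=\inf\{t\ge0:D_{t+1}>D\}$. This is a stopping time, because $x_{t+1}$ is $\mathcal F_t$-measurable. Evaluate all quantities below at $T=t\wedge T_D$, so that $D_T\le D$.

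Introduce the kernel $k^+=k+k'$, with observation covariance $\Sigma_+=K+K'+\sigma^2I$. Since $\Sigma_+\succeq\Sigma$,
$$\log\frac{L(k)}{L(k^+)}\le\tfrac12\log\det(\Sigma^{-1}\Sigma_+)\le D/2.\tag{6}$$
The matrix $M=\Sigma'^{-1/2}K\Sigma'^{-1/2}$ has norm at most $D$, so $M(I+M)^{-1}\preceq(1+D)M(I+M)^{-2}$. Consequently
$$\log\frac{L(k^+)}{L(k')}\le\tfrac12\mathbf y^\top(\Sigma'^{-1}-\Sigma_+^{-1})\mathbf y\le\tfrac{1+D}2\,\mathsf Q,\qquad\mathsf Q:=\mathbf y^\top\Sigma_+^{-1}K\Sigma_+^{-1}\mathbf y.\tag{7}$$

Let $\Sigma_+=\Gamma\Gamma^\top$ be the Cholesky factorization. Put $\zeta=\Gamma^{-1}\mathbf y$ and $(g_n)_n=\Gamma^{-1}(k(\cdot-x_n))_n$. Then
$$\mathsf Q=\Big\|\sum_{n\le T}\zeta_ng_n\Big\|_k^2,\qquad\sum_{n\le T}\|g_n\|_k^2=\operatorname{tr}(K\Sigma_+^{-1})\le D.$$
Because $\Gamma$ is lower triangular, $g_n$ depends only on $x_1,\dots,x_n$ and is $\mathcal F_{n-1}$-measurable. Under $P_{k^+}$, the variable $\zeta_n$ is the standardized prediction error, so it is $\mathcal N(0,1)$ given $\mathcal F_{n-1}$. Orthogonality of martingale increments gives $\mathbb E_{k^+}\mathsf Q\le D$.

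By (6), $\mathbb E_k\mathsf Q\le e^{D/2}D$. Adding (6) and (7) and taking expectations under $k$ yields
$$\mathrm{KL}(P_k\|P_{k'})\big|_{\mathcal F_{t\wedge T_D}}\le\tfrac D2+\tfrac12D(1+D)e^{D/2}.$$
KL divergence is continuous along increasing $\sigma$-fields, so the bound persists as $t\to\infty$. Hence $P_k\ll P_{k'}$ on $\{T_D=\infty\}$, and the converse follows by symmetry. By (5), these events cover $E_\beta$ as $D$ ranges over the integers. If the sum is bounded by a constant, a single $D$ covers every run. ∎

### B.5 Proof of Theorem 6.5

#### B.5.1 Proving Part 1

Choose $2<\beta<\min(\nu,3)$. The largest noise average in step 1 is $O_{\mathbb P}(8^{-n_0}\sqrt{n_0})$, and $f$ is Lipschitz. The selected point therefore has regret $o_{\mathbb P}(4^{-n_0})$. By Lemma A.1, its distance from $x^*$ is $o_{\mathbb P}(2^{-n_0})$. With probability tending to one, the frozen coordinates are thus exactly the boundary coordinates of $x^*$, and $x^*\in Q_{n_0}$.

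A noise average in epoch $n$ exceeds $4^{-n}(\log n)^{-1/4}$ in absolute value with probability at most $2\exp(-(\log n)^{3/2}/2\sigma^2)$. This is summable in $n$, and each epoch has at most $3^d$ averages. With probability tending to one, no such excess occurs for any $n\ge n_0$.

The interpolation scheme reproduces quadratic polynomials, and its operator norm in the supremum norm depends only on $d$. Its error on $Q_n$ is therefore at most
$$C\|f\|_{C^\beta}2^{-\beta n}+C4^{-n}(\log n)^{-1/4}.$$
With probability tending to one, this is at most $c_f4^{-n}/8$ for all $n\ge n_0$.

On these events, $x^*\in Q_n$ implies
$$c_f|z_{n+1}-x^*|^2\le f(x^*)-f(z_{n+1})\le c_f4^{-n}/4,$$
so $x^*\in Q_{n+1}$. By induction, $x^*$ lies in every box. The derivatives of $f$ in the free directions vanish at $x^*$, so $r_t=O(4^{-n})$ in epoch $n$. In that epoch $t\asymp16^n\log^2n$, which gives the bound on $r_t$. Summing gives the bound on $R_T$. ∎

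#### B.5.2 Proving Part 2

On every run, $|z_{n+1}-z_n|_\infty\le2^{-n}$. Hence $z_n$ has a limit $z$, and all queries of epoch $n$ lie within $3\sqrt d\,2^{-n}$ of it. Choose $\beta>2$ below the smoothness of both kernels. Then
$$\sum_t|x_t-z|^{2\beta}\le C_{n_0}+C\sum_{n\ge n_0}2^{(4-2\beta)n}\log^2n,$$
which is a finite deterministic constant. Proposition 6.4 gives the bound on the divergence, and hence equivalence. Equivalent laws have the same limits in probability, so no estimator converges to different constants under two of them. ∎

### B.6 Proof of Theorem 6.6

#### B.6.1 Proving Part 1

Let $E=\bigcup_{\beta<\nu}E_\beta$, which is an increasing union. By Proposition 6.4, all laws in the family are equivalent on $E$. Fix $\theta_0$. The events $E\cap\{\hat\eta_t\to\eta\}$ are disjoint for different $\eta$, so only countably many have positive $P_{\theta_0}$-probability. Each of the others is null under every $P_\theta$. By Lemma A.1, $\sum_tr_t^\beta<\infty$ almost surely implies $E_\beta$. This proves the first claim.

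If $a>1/\nu$, then $\sum_tr_t^\beta<\infty$ for any $\beta\in(1/a,\nu)$, a contradiction. If $a(\nu-1)>b$, choose $\beta\in(1,\nu)$ with $a(\beta-1)>b$. Then
$$\sum_{2^n\le t<2^{n+1}}r_t^\beta\le R_{2^{n+1}}\sup_{t\ge2^n}r_t^{\beta-1}=O\big(2^{n(b-a(\beta-1))}\big).$$
This is summable in $n$, again a contradiction. ∎

#### B.6.2 Proving Part 2

Apply Lemma A.2 with $J=1$, $m=n^2$ and $h=h_n$ to each axis and each of the at most $(2^n+1)^d$ possible starting points. The resulting bound $d(2^n+1)^de^{-cn^2}$ is summable. The noiseless version of $h_n^{-\nu}\|\bar{\mathbf y}\|_\Delta$ therefore converges to $v_i$ almost surely, whichever starting points are selected.

Each of the $dn^2$ noise averages, multiplied by $h_n^{-\nu}$, has standard deviation at most $\sigma/n$. By Borel–Cantelli, their maximum tends to zero almost surely. This proves consistency.

Now suppose that the events of App. B.5.1 hold and $x^*$ is interior, so that $\nabla f(x^*)=0$. Since $a<1/2$, the probes of epoch $n$ lie within $O(n^2h_n)$ of $x^*$. Each has regret $O(n^416^{-an})$, and there are $O(n^416^{a\nu n})$ of them. Their total regret is $O(n^816^{a(\nu-1)n})$.

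The other queries of the epoch have regret $O(4^{-n})$ each and $O(4^n\log^2n)$ in total. Because $a\nu\le1$, the time during epoch $n>n_0$ and its probes satisfies $16^{n-1}\le t\le C_{n_0}n^416^n$. Both regret bounds follow. ∎

### B.7 Necessity of the Failure Probability

Let $k_\theta$ be Matérn with any $\nu$, and suppose $S_T\to0$ almost surely. Fix a rational cube $B$ in the interior of $\mathcal X$ and a nonzero smooth function $\phi\ge0$ supported inside it. Define $\xi$ and $\tau$ from $\phi$ as in App. B.2.

On the event that $B$ is queried finitely often, $\xi$ is a nondegenerate Gaussian given $f^\perp$ and $\mathcal F_\infty$. So $\xi>\tau$ has positive conditional probability. In that case $x^*$ lies inside $B$, and Lemma A.1 gives $\inf_tr_t>0$. Hence every such cube is queried infinitely often, $P_\theta$-almost surely.

On this last event, under any kernel, the strong law for the noise and the continuity of $f$ allow $f$ to be recovered from running averages over shrinking cubes. Lemma A.2 then recovers $\eta$ by a rule that does not depend on $\theta$. Therefore $P_\theta\perp P_{\theta'}$ whenever $\eta(\theta')\ne\eta(\theta)$. ∎
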